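# A Size–Conservatism Trade-off for Affine Matrix Control Barrier Functions in Adversarial Sampled-Data Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $p\times p$ matrix control barrier function $H$ that fails the adversarial sampled-data condition can sometimes be repaired by passing to a larger matrix with a smaller safe set. This paper bounds the cost of such repairs when the new barrier is affine in $H$. For each $N\le p/16$, we give a two-agent integrator system in which every repair of size at most $2^N$ gives up a boundary layer of thickness at least $\Delta_t(\sqrt{p/N}/C-1)$. Here $\Delta_t$ is the sampling period and $C$ is an absolute constant. A layer of thickness $\Delta_t$ suffices for safety. For $N\ge C\log p$, the bound is tight up to a factor $O(\log p)$. Conversely, suppose that $\dot H$ is bounded and all scalarizations of $H$ satisfy a uniformly strict robust barrier condition. Under fast sampling, adding a constant matrix to $H\otimes I$ then gives a repair of polynomial size with a layer of thickness $O(\Delta_t\sqrt p)$. Both bounds have counterparts for high relative degree.

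## I. Introduction

Matrix Control Barrier Functions (MCBFs) certify invariance of sets of the form $\{H(x)\succeq0\}$ [1]. Usevitch [2] extended them to sampled-data systems with adversarial agents and high relative degree. Later work has treated well-posedness of high-order MCBFs [3] and the conservatism of the decay term [4].

The adversarial condition of [2] is demanding, since one held input must protect all eigendirections at once. In an example below, an agent must stay ahead of an adversary in each of $p$ coordinates. The natural barrier requires it to be $\sqrt p$ times as fast as the adversary, although equal speed suffices for safety. One remedy is to round off the corners of the safe set with a larger matrix inequality that is affine in $H$. For the linear constraints in our examples, this class includes all polyhedra and intersections of convex quadratic constraints. This paper asks how far that remedy can go.

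To our knowledge, existing results do not answer this question. First, the complexity bounds of [5] concern polytopic, piecewise quadratic and polynomial Lyapunov functions. Second, the size bounds for matrix inequalities in [6], [7] concern descriptions of a prescribed set, whereas any sufficiently large invariant set is acceptable here. Extension complexity bounds [8] cannot apply, because our examples have excellent invariant sets that are projections of small spectrahedra. Finally, an unrestricted smoothing of a maximum of $p$ numbers costs $\Theta(\log p)$ [9]. We find a polynomial cost for the least eigenvalue of a polynomial-size affine matrix.

The contributions are the following.

- We prove a lower bound on the layer given up by every affine barrier of a given size, for a class of integrator systems (Theorem 1). It uses only invariance, so no improvement of the sampling margin or decay term avoids it.
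- Under the two hypotheses in the abstract, we construct barriers for nonlinear systems (Theorem 2). On two families of examples, our upper and lower bounds agree up to logarithmic factors. On one of them, diagonal affine barriers need exponential size at any fixed speed ratio, while nondiagonal ones need only polynomial size (Corollaries 1 and 2).
- We transfer both bounds to the high-order barrier inequality (Theorem 3).

Several ideas are borrowed. The shape of the lower bound was suggested by the witness–query trade-off for quantum approximate counting [10]. Averaging over Cauchy potentials by analytic continuation is due to Lloyd [11]. The function $\varphi_\beta$ below comes from spectral sparsification [12], [13]. We realize it as an eigenvalue using [14], [15].

## II. Notation and Problem Formulation

Let $\mathbb S^p$ be the real symmetric $p\times p$ matrices, with trace inner product and least eigenvalue $\lambda_1$. Unmarked norms are Euclidean or spectral. A *density matrix* is a matrix $P\succeq0$ of trace one. For $T\subseteq\{1,\dots,p\}$, the vector $y_T$ agrees with $y$ on $T$ and vanishes elsewhere. The all-ones vector is $\mathbf 1$, and vector inequalities are entrywise. The letter $C$ denotes absolute constants that may change between occurrences.

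### A. Problem Formulation

Stack the normal inputs into $u$ and the adversarial inputs into $w$:
$$\dot x=F(x)+G^{\mathcal N}(x)u+G^{\mathcal A}(x)w,\qquad u\in\mathcal U,\ w\in\mathcal W.$$
The vector fields are locally Lipschitz, and $\mathcal U,\mathcal W$ are nonempty, compact and convex. The input $u$ is chosen from the sampled state and held for a period $\Delta_t$. The safe set is $S=\{H\succeq0\}$, where $H\in\mathcal C^{1,1}_{loc}$ takes values in $\mathbb S^p$.

**Definition 1.** A matrix function $\tilde H$ is a *robust MCBF* with rate $c>0$ and margin $\delta\ge0$ if, for each $x\in\tilde S=\{\tilde H\succeq0\}$, some $u\in\mathcal U$ satisfies
$$\dot{\tilde H}(x,u,w)+c\tilde H(x)\succeq\delta I\qquad\forall w\in\mathcal W.\tag{1}$$

In [2], this inequality is imposed at an adversarial input that minimizes a matrix-valued expression. When a minimizer exists in the Loewner order, the two forms agree. In general there is none, so we quantify over $w$.

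**Definition 2.** An *enlargement* of $H$ of size $d$ is a function $\tilde H=\mathcal P\circ H$ with $\mathcal P:\mathbb S^p\to\mathbb S^d$ affine. It has *loss at most $\mu$* if
$$\{H\succeq\mu I\}\subseteq\tilde S\subseteq S.\tag{2}$$

**Problem 1.** How small can the loss of a robust enlargement of size $d$ be?

The lower bounds concern two agents in $\mathbb R^p$:
$$\dot x^1=u,\qquad\dot x^2=w,\qquad h=x^1-x^2,\qquad H=\operatorname{diag}(h).\tag{3}$$
Here every affine matrix function of $(x^1,x^2)$ satisfying (2) is an enlargement. Indeed, it is positive semidefinite along a line in each direction that preserves $h$, so it is constant in those directions.

**Example 1 (pursuit).** Let $2\le\Lambda\le\sqrt p$ and
$$\mathcal W=\{\|w\|\le1\},\qquad\mathcal U=\{\|u\|\le\Lambda,\ \|u\|_\infty\le2\}.$$
For $\Lambda=2$, the normal agent is simply twice as fast as the adversary.

**Example 2 (attack budget).** Let $1\le N\le p/16$ be an integer and
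$$\mathcal W=\Big\{w\in[0,1]^p:\sum_iw_i\le N\Big\},\qquad\mathcal U=\mathcal W+\tfrac1{16}\mathbf 1.$$

At $h=0$, condition (1) for $H$ itself requires $u\ge\mathbf 1$. This is impossible in Example 2, and in Example 1 unless $\Lambda=\sqrt p$. Yet in both examples the set
$$\Delta_t(\mathbf 1-\mathcal W)+\mathbb R^p_+\tag{4}$$
satisfies (2) with $\mu=\Delta_t$ and can be kept invariant. At $h\ge\Delta_t(\mathbf 1-w')$ with $w'\in\mathcal W$, apply an admissible $u\ge w'$ and use the convexity of $\mathcal W$.

### B. Preliminaries

The following variant of [2, Thm. 2] allows the rate $c=1/\Delta_t$.

**Proposition 1.** Suppose that, on an open set containing $\tilde S$ and for all admissible inputs, $\dot{\tilde H}$ is $L_1$-Lipschitz in $x$ and $\|\dot x\|\le L_2$. If $c\le1/\Delta_t$ and $\delta\ge L_1L_2\Delta_t/2$, then held inputs satisfying (1) keep $\tilde S$ invariant against every measurable $w(\cdot)$ with values in $\mathcal W$.

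*Proof.* Start at $x(0)\in\tilde S$. For $t\le\Delta_t$, while the state stays in the open set, integration gives
$$\tilde H(x(t))\succeq(1-ct)\tilde H(x(0))+t(\delta-L_1L_2t/2)I\succeq0.$$
The state thus stays in the closed set $\tilde S$, so it cannot leave the open set. ∎

For enlargements in (3) we have $L_1=0$. The constructions use one external theorem, which is [14, Cor. 2.3] combined with Lehner's formula [15], [14, (1.6)].

**Proposition 2.** Let $A$ be an $n\times n$ Hermitian matrix, $n\ge2$, and let $\Gamma$ be a centered Hermitian Gaussian matrix. Let $\sigma^2=\|\mathbb E\Gamma^2\|$, let $\nu^2$ be the norm of the covariance matrix of the entries of $\Gamma$, and put
$$\lambda_*=\sup_{Z\succ0}\lambda_1\big(A-Z^{-1}-\mathbb E[\Gamma Z\Gamma]\big).$$
Then, for all $t\ge0$,
$$\Pr\Big[|\lambda_1(A+\Gamma)-\lambda_*|>C\sqrt{\sigma\nu}\,(\log n)^{3/4}+C\nu t\Big]\le e^{-t^2}.$$

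## III. Main Results

Subsection A proves the lower bounds, Subsection B gives the constructions, and Subsection C treats high relative degree.

### A. Lower Bounds for Affine Matrix Control Barrier Functions

Consider (3) under the following assumption. It says that the adversary can attack any $N$ coordinates faster than the normal agent can defend $k$ coordinates on average.

**Assumption 1.** There are $a\in(0,1]$ and integers $N,L\ge1$, with $k=2^LN\le p$, such that:

1. $a\mathbf 1_T\in\mathcal W$ whenever $|T|\le N$;
2. every $u\in\mathcal U$ satisfies $u\le2\cdot\mathbf 1$, and $\sum_{i\in J}u_i\le ak/8$ whenever $|J|=k$.

Let $\tilde H$ be an enlargement of size $d$ and loss at most $\mu$, and let $K=\{h:\tilde H(h)\succeq0\}$. We use only the property
$$\forall h\in K\ \ \exists u\in\mathcal U\ \ \forall w\in\mathcal W:\quad h+\tau(u-w)\in K.\tag{5}$$
It holds with $\tau=\Delta_t$ if any sampled feedback keeps $K$ invariant, even against held adversarial inputs only. It holds with $\tau=1/c$ for a robust MCBF of rate $c$, since the left side of (1) equals $c\tilde H(h+(u-w)/c)$.

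We first normalize. Rescale $h$ so that $\tau=1$, and let $M=\mu/\tau\ge0$ be the rescaled loss. Write
$$A(y)=-\tilde H(-y)=A_0+\sum_{i=1}^py_iA_i.$$
By (2), the matrices $A_1,\dots,A_p$ are positive semidefinite and not all zero. The rows and columns of $A(y)$ belonging to their common kernel are constant. Since $K\ne\emptyset$, a generalized Schur complement removes these without changing $K$. A congruence then gives $\sum_{i\ge1}A_i=I$. These steps preserve diagonality and do not increase $d$.

The function $g(y)=\lambda_{\max}(A(y))$ is convex and nondecreasing, and $g(y+s\mathbf 1)=g(y)+s$. Thus (2) and (5) give, for every $y\in\mathbb R^p$,
$$\max_iy_i\le g(y)\le\max_iy_i+M,\tag{6}$$
$$\exists u\in\mathcal U\ \ \forall w\in\mathcal W:\quad g(y-u+w)\le g(y).\tag{7}$$

The first lemma shows that invariance forces $g$ to depend jointly on many coordinates of every $k$-set.

**Lemma 1.** For each $J$ with $|J|=k$, there are a vector $v$ supported on $J$ and a number $\omega$ such that
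$$16(1+M)/a\le\omega\le18(1+M)/a,\qquad0\le v\le\omega\mathbf 1,$$
and, whenever $|T|\le N$,
$$g(v)\ge\omega-\tfrac a4,\qquad g(v+a\mathbf 1_T)\le\omega,\qquad g(v_T)\le\omega-\tfrac{3a}4.\tag{8}$$

*Proof.* For $s\ge0$, let $\psi(s)$ be the minimum of $g$ over nonnegative vectors supported on $J$ whose entries sum to $ks$. This function is convex and nondecreasing, and $s\le\psi(s)\le s+M$. Put $B=16(1+M)/a$ and $\omega=\psi(B)+2$. The bounds on $\omega$ follow.

Let $y$ attain $\psi(B)$, take $u$ from (7), and set $v=(y-u+2\cdot\mathbf 1)_J$. Then $0\le v\le y-u+2\cdot\mathbf 1$, so $g(v+w)\le\omega$ for all $w\in\mathcal W$. This proves the middle inequality of (8). Together with (6), it also gives $v\le\omega\mathbf 1$.

The mean of $v$ on $J$ is at least $B+2-a/8$. Beyond $B$, the slope of $\psi$ is at least
$$\frac{\psi(B)-\psi(0)}B\ge1-\frac MB\ge1-\frac a{16}.$$
Hence $g(v)\ge\psi(B)+(2-a/8)(1-a/16)\ge\omega-a/4$.

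Finally, $z=v_T+a\mathbf 1_T$ satisfies $g(z)\le\omega$, so $z\le\omega\mathbf 1$. It follows that $v_T\le(1-a/\omega)z$. Convexity and $g(0)\le M$ now give
$$g(v_T)\le\omega-a+aM/\omega\le\omega-3a/4.\qquad∎$$

The next lemma limits how much joint dependence a small matrix can have. For a function $f$, define the mixed differences
$$D_Tf(y)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}f(y_{T'}).$$
They satisfy $f(y_J)=\sum_{T\subseteq J}D_Tf(y)$.

**Lemma 2.** Let $Z_t(y)=\operatorname{Tr}e^{\mathrm itA(y)}$. For every real $t$ and every integer $n\ge1$,
$$\sum_{|T|=n}\int_{\mathbb R^T}|D_TZ_t(y)|^2\prod_{i\in T}\frac{dy_i}{y_i^2}\le d^2\Big(\frac{2\pi e|t|}n\Big)^n.$$

*Proof.* Let $\alpha>0$, and let $\zeta$ be entire and bounded on $\{\operatorname{Im}z\ge-\alpha\}$. We claim that
$$|\zeta(0)|^2+\frac\alpha\pi\int_{\mathbb R}\frac{|\zeta(s)-\zeta(0)|^2}{s^2}\,ds\le\mathbb E|\zeta(\xi-\mathrm i\alpha)|^2,\tag{9}$$
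where $\xi$ has the Cauchy density $\alpha/(\pi(s^2+\alpha^2))$.

The function $(\zeta(z)-\zeta(0))/z$ lies in the Hardy space $H^2$ of this half-plane. Its $L^2$ norm on $\mathbb R$ is therefore at most its norm on the boundary $\mathbb R-\mathrm i\alpha$. So the second term of (9) is at most $\mathbb E|\zeta(\xi-\mathrm i\alpha)-\zeta(0)|^2$. The Poisson formula gives $\zeta(0)=\mathbb E\zeta(\xi-\mathrm i\alpha)$, so this expectation is a variance. This proves (9).

The lemma is trivial for $t=0$, and by conjugation we may assume $t>0$. If $\operatorname{Im}y_i\ge-\alpha$ for all $i$, the Hermitian part of $\mathrm itA(y)$ is
$$-t\sum_i(\operatorname{Im}y_i)A_i\preceq t\alpha I.$$
Hence $|Z_t(y)|\le de^{t\alpha}$ on this region.

Apply (9) to $y_1,\dots,y_p$ in turn, using Tonelli's theorem. Each application is to a finite signed sum of values of $Z_t$, which is entire in the current variable and bounded on its half-plane. The result is
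$$\sum_T\Big(\frac\alpha\pi\Big)^{|T|}\int_{\mathbb R^T}|D_TZ_t|^2\prod_{i\in T}\frac{dy_i}{y_i^2}\le\mathbb E|Z_t(\xi_1-\mathrm i\alpha,\dots,\xi_p-\mathrm i\alpha)|^2\le d^2e^{2t\alpha},$$
with independent $\xi_i$. Keep the terms with $|T|=n$ and take $\alpha=n/(2t)$. ∎

**Theorem 1.** Consider (3) under Assumption 1. Let an enlargement of size $d$ and loss at most $\mu$ satisfy (5).

(a) If $d\le2^N$, then
$$1+\frac\mu\tau\ge\frac{a^2}{3000L}\sqrt{\frac pk}.$$

(b) If the enlargement is diagonal, then $d\ge(p/(6k))^{2N}$, whatever the finite value of $\mu$.

*Proof of (a).* Put $\gamma=a/(6L)$ and $Y=19(1+M)/a$.

*Step 1: a smoothed eigenvalue count.* Let $\phi_j$ be the density of a sum of $2j$ independent uniform variables on $[-\gamma/(2j),\gamma/(2j)]$. It vanishes outside $(-\gamma,\gamma)$, and its Fourier transform satisfies
$$|\hat\phi_j(t)|\le\min\{1,2j/(\gamma|t|)\}^{2j}.$$
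For $j<n\le2j$, this gives
$$\int|\hat\phi_j(t)|^2|t|^n\,dt\le2\Big(\frac{2j}\gamma\Big)^{n+1}\Big(\frac1{n+1}+\frac1{4j-n-1}\Big)\le\frac8\gamma\Big(\frac{2j}\gamma\Big)^n.$$

Define $\rho_{j,\theta}(y)=\operatorname{Tr}\phi_j(\theta I-A(y))$. Its Fourier transform in $\theta$ is $\hat\phi_j(t)Z_t(y)$. For $N<|T|\le k$, take the unique $j\in\{N,2N,4N,\dots,k/2\}$ with $j<|T|\le2j$, and set
$$Q_T=\int_{\mathbb R^T}\int_{\mathbb R}|D_T\rho_{j,\theta}(y)|^2\,d\theta\prod_{i\in T}\frac{dy_i}{y_i^2}.$$
Plancherel's theorem and Lemma 2 yield
$$\sum_{|T|=n}Q_T\le\frac{4d^2}{\pi\gamma}\Big(\frac{4\pi e}\gamma\Big)^n,\qquad N<n\le k.\tag{10}$$

*Step 2: every $k$-set contributes.* Fix $J$ with $|J|=k$ and take $v$ from Lemma 1. Let
$$g_j=\max\{g(v_T):T\subseteq J,\ |T|\le j\}.$$
By (8), $g_k-g_N\ge a/2=3L\gamma$. So $g_{2j}\ge g_j+3\gamma$ for some $j\in\{N,2N,4N,\dots,k/2\}$. Let $T^*$ attain $g_{2j}$.

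Consider the box of vectors $y$ supported on $T^*$ with $v_i\le y_i\le v_i+\gamma$ for $i\in T^*$. Each such $y$ satisfies
$$g(y)\ge g_j+3\gamma,\qquad g(y_T)\le g_j+\gamma\quad\text{for }T\subseteq T^*,\ |T|\le j.$$
On the interval $|\theta-g(y)|\le\gamma$, all differences $D_T\rho_{j,\theta}(y)$ with $T\subseteq T^*$ and $|T|\le j$ therefore vanish. The integral of $\rho_{j,\theta}(y)$ over this interval is at least one, because the top eigenvalue alone contributes one. Since $T^*$ has at most $4^j$ subsets, Cauchy–Schwarz gives
$$1\le2\gamma\,4^j\sum_{T\subseteq T^*,\ |T|>j}\int_{\mathbb R}|D_T\rho_{j,\theta}(y)|^2\,d\theta.$$

Average over the box. The term for $T$ depends only on $y_T$, which ranges over a cube of volume $\gamma^{|T|}$ inside $[0,Y]^T$. Hence
$$1\le2\gamma\sum_{T\subseteq J,\ |T|>N}\Big(\frac{4Y^2}\gamma\Big)^{|T|}Q_T.\tag{11}$$

*Step 3: averaging over $J$.* A uniformly random $k$-set contains $T$ with probability at most $(k/p)^{|T|}$. Combining (10) and (11),
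$$1\le\frac{8d^2}\pi\sum_{n=N+1}^k\kappa^n,\qquad\kappa=\frac{16\pi e\,kY^2}{p\gamma^2}.$$
If $\kappa\le1/4$, the right side is at most $8d^24^{-N}/(3\pi)<1$. Thus $\kappa>1/4$, which means
$$Y>\frac{\gamma}{8\sqrt{\pi e}}\sqrt{\frac pk}.$$
The claim follows because $19\cdot6\cdot8\sqrt{\pi e}<3000$. ∎

*Proof of (b).* Now $g$ is a maximum of at most $d$ functions $q_0+\langle q,y\rangle$, where $q$ is a probability vector and $q_0\le M$. Write $q(T)=\sum_{i\in T}q_i$.

For each $J$, take a function that attains the maximum at the vector $v$ of Lemma 1. The first two inequalities of (8) give $q(T)\le1/4$ whenever $|T|\le N$. Moreover $\omega-1/4\le M+\omega q(J)$, so $q(J)\ge15/16$.

Fix one such $q$. Replace its $N$ largest entries by zero and multiply the rest by $4N$. The resulting vector $q'$ lies in $[0,1]^p$ and has sum at most $4N$. It satisfies $q'(J)\ge2N$ for every $J$ to which $q$ was assigned. For $s=p/(2k)$ and uniformly random $J$,
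$$\mathbb E(1+s)^{q'(J)}\le\mathbb E\prod_{i\in J}(1+sq_i')\le\prod_{i=1}^p\Big(1+\frac{sk}pq_i'\Big)\le e^{2N}.$$
So $q$ is assigned to at most a fraction $(e/s)^{2N}\le(6k/p)^{2N}$ of all $k$-sets. Every $k$-set has a vector assigned to it, which proves (b). ∎

**Corollary 1.** Let an enlargement of size $d$ and loss at most $\mu$ satisfy (5). In Example 1,
$$1+\frac\mu\tau\ge\frac{\sqrt p}{C\Lambda\log\Lambda\,\log^{3/2}(2d)},$$
and $d\ge4^{\lfloor p/(1536\Lambda^2)\rfloor}$ if the enlargement is diagonal. In Example 2, if $d\le2^N$, then
$$1+\frac\mu\tau\ge\frac1{48000}\sqrt{\frac pN}.$$

*Proof.* In Example 1, take $a=N^{-1/2}$ and $L=\lceil\log_2(64\Lambda^2)\rceil$. Then $k\le128\Lambda^2N$ and $\sum_{i\in J}u_i\le\Lambda\sqrt k\le ak/8$.

Apply (a) with $N=\lceil\log_2(2d)\rceil$. If $k>p$, its conclusion holds trivially. Apply (b) with $N=\lfloor p/(1536\Lambda^2)\rfloor$, which gives $k\le p/12$. If this $N$ is zero, there is nothing to prove.

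In Example 2, take $a=1$ and $L=4$. Then $\sum_{i\in J}u_i\le N+k/16=k/8$. ∎

**Remark 1.** The unboundedness of $S$ is inessential under fast sampling. Fix $p$, $d$ and $M$. Suppose that, for arbitrarily small $\tau$, an affine matrix inequality of size $d$ defines a set $K_\tau$ with $[M\tau,1]^p\subseteq K_\tau\subseteq\mathbb R^p_+$ that satisfies (5) at all points of $K_\tau\cap[0,1]^p$.

Rescale by $1/\tau$. After deleting a common kernel, normalize each matrix to equal $I$ at $(M+1)\mathbf 1$. Then $\|A_i\|\le1$ for $i\ge1$, so a subsequence converges. The limiting set contains all limits of feasible points. Its strictly feasible points are dense in it, and each is eventually feasible along the subsequence. Since $\mathcal U$ is compact, the limit satisfies (2) and (5). Theorem 1 therefore holds with $M$ in place of $\mu/\tau$.

### B. Adversarially Robust Enlargements

For $X\in\mathbb S^p$ and $\beta>0$, define
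$$\varphi_\beta(X)=\max_{z<\lambda_1(X)}\big\{z-\beta^2\operatorname{Tr}(X-zI)^{-1}\big\}.$$
This function is monotone and satisfies $\varphi_\beta(X+sI)=\varphi_\beta(X)+s$, so it is 1-Lipschitz. At the maximizer, put $G=(X-zI)^{-1}$ and $P=\beta^2G^2$. Stationarity says that $P$ is a density matrix. Cauchy–Schwarz gives $\beta\operatorname{Tr}G\le\sqrt p$, and therefore
$$\varphi_\beta(X)\le\lambda_1(X)\le\langle P,X\rangle=\varphi_\beta(X)+2\beta^2\operatorname{Tr}G\le\varphi_\beta(X)+2\beta\sqrt p.\tag{12}$$

One constant matrix realizes $\varphi_\beta$ approximately as a least eigenvalue, for all $X$ at once.

**Lemma 3.** For $0<\epsilon\le\beta$, there are $m\le(2p\beta/\epsilon)^C$ and $R\in\mathbb S^{pm}$ such that
$$\varphi_\beta(X)-\epsilon\le\lambda_1(X\otimes I_m+R)\le\varphi_\beta(X)\qquad\forall X\in\mathbb S^p.$$

*Proof.* By scaling, assume $\beta=1$. Let $\Gamma$ be a $pm\times pm$ matrix from the Gaussian unitary ensemble, with entry variance $1/m$. Then
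$$\sigma^2=p,\qquad\nu^2=1/m,\qquad\mathbb E[\Gamma Z\Gamma]=(\operatorname{Tr}Z/m)I.$$
Put $f(X)=\lambda_1(X\otimes I+\Gamma)$.

For $Z\succ0$, let $z=\lambda_1(X\otimes I-Z^{-1})$. Then $z<\lambda_1(X)$ and $Z\succeq(X-zI)^{-1}\otimes I$. Equality is attainable for each $z<\lambda_1(X)$. Hence $\lambda_*=\varphi_1(X)$ in Proposition 2.

Set $\epsilon'=\epsilon/10$ and $\Theta=15p/\epsilon'$. The set $\{0\preceq X\preceq\Theta I\}$ has an $\epsilon'$-net with at most $(3\Theta/\epsilon')^{p^2}$ points. Apply Proposition 2 to each net point, and to $\pm\Gamma$ with $X=0$, taking $t^2=p^2\log(3\Theta/\epsilon')+2$. For $m=\lceil(2p/\epsilon)^C\rceil$, the deviation is at most $\epsilon'$ and the total failure probability is less than one.

Since $\varphi_1(0)=-2\sqrt p$ and both $f$ and $\varphi_1$ are 1-Lipschitz, some realization satisfies
$$\|\Gamma\|\le3\sqrt p,\qquad|f(X)-\varphi_1(X)|\le3\epsilon'\quad\text{for }0\preceq X\preceq\Theta I.$$

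For general $X$, shift so that $\lambda_1(X)=0$. Let $X'\preceq X$ be obtained by truncating the eigenvalues at $\Theta$. Using the same $z$ gives $\varphi_1(X')\ge\varphi_1(X)-p/\Theta$.

To compare $f(X')$ with $f(X)$, take a unit vector whose component in the $\Theta$-eigenspace of $X'\otimes I$ has norm $s$. The quadratic form of $X'\otimes I+\Gamma$ at this vector is at least
$$f(X)(1-s^2)-2\|\Gamma\|s+(\Theta-\|\Gamma\|)s^2\ge f(X)-\frac{\|\Gamma\|^2}{\Theta-2\|\Gamma\|}\ge f(X)-\epsilon',$$
where we used $f(X)\le\|\Gamma\|$. Truncation thus lowers each of $f$ and $\varphi_1$ by an amount in $[0,\epsilon']$. Hence $|f-\varphi_1|\le4\epsilon'$ everywhere.

Let $R$ be the real symmetric representation of $\Gamma-4\epsilon'I$. This doubles $m$ and preserves least eigenvalues. ∎

**Definition 3.** Let $\mathcal P(X)=\Phi(X)+R$ with $\Phi$ linear, and let $f=\lambda_1\circ\mathcal P$. We call $\mathcal P$ an *$(\epsilon,M)$-rounding* on a subspace $\mathcal X\subseteq\mathbb S^p$ if each $X\in\mathcal X$ has a density matrix $P$ such that
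$$f(X)\le\lambda_1(X),\qquad\langle P,X\rangle\le f(X)+M,$$
$$f(X+E)\ge f(X)+\langle P,E\rangle-\epsilon\qquad\forall E\in\mathcal X,\ \|E\|\le1.$$

**Lemma 4.** Let $0<\epsilon\le1$.

(a) On $\mathbb S^p$, there is an $(\epsilon,7\sqrt p/\epsilon)$-rounding of the form $X\otimes I+R$ and size at most $(2p/\epsilon)^C$.

(b) On diagonal matrices, for each integer $1\le\ell\le p$, there is an $(\epsilon,C(\sqrt{p/\ell}+\log\ell)/\epsilon)$-rounding of size at most $(2p/\epsilon)^{C\ell}$.

In both cases $\|\Phi(X)\|\le\|X\|$.

*Proof.* (a) Take $\beta=3/\epsilon$. Since $P\preceq I$, we have $X-zI\succeq\beta I$. For $\|E\|\le1$,
$$(X+E-zI)^{-1}=G-GEG+GE(X+E-zI)^{-1}EG\preceq G-GEG+\frac{G^2}{\beta-1}.$$
Thus $\varphi_\beta(X+E)\ge\varphi_\beta(X)+\langle P,E\rangle-\epsilon/2$. Combine this with (12) and Lemma 3 at accuracy $\epsilon/2$.

(b) Split $X$ into $\ell$ diagonal blocks $X_j$ of size at most $2p/\ell$. Part (a) gives $(\epsilon/3,M_0)$-roundings $\mathcal P_j$ of the blocks, with $M_0\le C\sqrt{p/\ell}/\epsilon$. Put $v_j=\lambda_1(\mathcal P_j(X_j))$, and let $P_j$ be the corresponding density matrices.

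Let $\beta=2/\epsilon$. For a probability vector $q$, the matrix
$$\sum_jq_j\,I\otimes\cdots\otimes\mathcal P_j(X_j)\otimes\cdots\otimes I+\beta\Big(\sum_jq_j\log q_j\Big)I\tag{13}$$
has least eigenvalue $\langle q,v\rangle+\beta\sum_jq_j\log q_j$. The minimum over $q$ is
$$\chi(v)=-\beta\log\sum_je^{-v_j/\beta},$$
attained at $q_j^*\propto e^{-v_j/\beta}$.

Round the entries of $q^*$ down to multiples of $1/n$, and move the surplus to an index minimizing $v_j$. This does not increase $\langle q,v\rangle$. It changes $\sum_jq_j\log q_j$ by at most $C\ell\sqrt{\ell/n}$, since $s\log s$ is $\tfrac12$-Hölder on $[0,1]$.

Let $\mathcal P(X)$ be the direct sum of (13) over this grid, minus $(\epsilon/3)I$. For $n=\lceil(2p/\epsilon)^C\rceil$, it has the claimed size, and
$$\chi(v)-\epsilon/3\le f(X)\le\chi(v)\le\lambda_1(X).$$

Take $P=\bigoplus_jq_j^*P_j$. Then $\langle P,X\rangle\le\chi(v)+\beta\log\ell+M_0$. For diagonal $E$ with $\|E\|\le1$, put $s_j=\langle P_j,E_j\rangle\in[-1,1]$. The second derivative of $\chi$ along $s$ is $-1/\beta$ times a variance, so it is at least $-1/\beta$. Therefore
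$$f(X+E)\ge\chi(v+s)-\frac{2\epsilon}3\ge\chi(v)+\langle q^*,s\rangle-\frac1{2\beta}-\frac{2\epsilon}3\ge f(X)+\langle P,E\rangle-\epsilon.$$

In both parts, each block of $\Phi(X)$ is a convex combination of matrices of norm at most $\|X\|$. ∎

We now return to general nonlinear dynamics. The next assumption is a robust barrier condition for each scalar function $\langle P,H\rangle$ separately, so the input may depend on $P$.

**Assumption 2.** There are $b\ge\eta>0$ and $c_0\ge0$ such that $\|\dot H\|\le b$ on $S\times\mathcal U\times\mathcal W$. Moreover, for each $x\in S$ and each density matrix $P$, some $u\in\mathcal U$ satisfies
$$\langle P,\dot H(x,u,w)+c_0H(x)\rangle\ge\eta\qquad\forall w\in\mathcal W.$$

**Theorem 2.** Let Assumption 2 hold, and let $\mathcal P=\Phi+R$ be an $(\eta/(4b),M)$-rounding on a subspace containing the values of $H$. Let $c>0$ satisfy $c\ge c_0\max\{1,4bM/\eta\}$. Then
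$$\tilde H=\Phi(H)+\frac bcR$$
is a robust MCBF with rate $c$, margin $\eta/2$ and loss at most $bM/c$.

*Proof.* Put $X=cH(x)/b$ and $E=\dot H(x,u,w)/b$. Then
$$\tilde H=\frac bc\,\mathcal P(X),\qquad\dot{\tilde H}+c\tilde H=b\,\mathcal P(X+E).$$
The loss bound follows from $\lambda_1(X)-M\le f(X)\le\lambda_1(X)$.

If $x\in\tilde S$, then $f(X)\ge0$ and $x\in S$. Take $P$ from Definition 3 and $u$ from Assumption 2. For every $w\in\mathcal W$,
$$f(X+E)\ge f(X)+\frac\eta b-\frac{c_0}c\big(f(X)+M\big)-\frac\eta{4b}\ge\frac\eta{2b}.\qquad∎$$

The roundings of Lemma 4 do not increase $L_1$. If $H$ satisfies the regularity bounds of Proposition 1, we may therefore take $c=1/\Delta_t$ for all sufficiently small $\Delta_t$. Lemma 4(a) then gives an invariant set with loss at most $28(b^2/\eta)\Delta_t\sqrt p$, described by a barrier of size polynomial in $p$ and $b/\eta$.

**Corollary 2.** For each $\tau>0$, there are enlargements that are robust MCBFs of rate $1/\tau$ with the following sizes and losses.

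- In Example 1, the size is at most $p^C$ and the loss is at most $225\tau\sqrt p/\Lambda$.
- In Example 2 with $N\ge C\log p$, the size is at most $2^N$ and the loss is at most $C\tau\big(\sqrt{(p/N)\log p}+\log p\big)$.

*Proof.* Example 2 satisfies Assumption 2 with $c_0=0$, $b=2$ and $\eta=1/16$. Indeed, take $u=w^*+\mathbf 1/16$, where $w^*$ maximizes $\langle P,\operatorname{diag}(w)\rangle$ over $\mathcal W$. Apply Theorem 2 and Lemma 4(b) with $\ell=\lfloor N/(C\log p)\rfloor$.

For Example 1, scale to $\tau=1$ and set $\beta=112/\Lambda$. Identify $h$ with $\operatorname{diag}(h)$. Let $z$ attain $\varphi_\beta(h)$ and put $s_i=h_i-z$, so that $\sum_i\beta^2/s_i^2=1$. The set $T=\{i:s_i<14\}$ then satisfies $\sqrt{|T|}\le\Lambda/8$.

Let $q_i=s_i^{-2}$ off $T$ and $q_i=0$ on $T$. Define
$$u'=\mathbf 1_T+\frac{3q}{2\|q\|},\qquad u=u'+\frac{\mathbf 1}{4\sqrt p},$$
omitting the term in $q$ if $q=0$. Then $\|u\|\le\Lambda/8+7/4\le\Lambda$ and $\|u\|_\infty\le2$.

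Fix $w\in\mathcal W$ and let $v=u'-w$. On $T$ we have $v_i\ge0$. Off $T$ we have $s_i+v_i\ge13$, and these entries of $v$ have Euclidean norm at most $5/2$. Consequently
$$\sum_i\Big(\frac1{s_i+v_i}-\frac1{s_i}\Big)\le-\langle q,v\rangle+\sum_{i\notin T}\frac{q_iv_i^2}{s_i+v_i}\le\Big(-\frac12+\frac{25}{52}\Big)\|q\|\le0.$$
Hence $\varphi_\beta(h+u-w)\ge\varphi_\beta(h)+1/(4\sqrt p)$.

Lemma 3 with $\epsilon=1/(8\sqrt p)$ now gives a robust MCBF of rate one. By (12), its loss is at most $2\beta\sqrt p+\epsilon\le225\sqrt p/\Lambda$. ∎

At these sizes, Corollaries 1 and 2 determine the optimal value of $1+\mu/\tau$ up to logarithmic factors. They also show that off-diagonal entries matter even for a list of scalar constraints. In Example 1 with $\Lambda=2$, every robust diagonal enlargement of finite loss has size $2^{\Omega(p)}$. With constant off-diagonal entries, polynomial size suffices.

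### C. Systems with High Relative Degree

Suppose that the data are sufficiently smooth and the inputs first appear in the $r$th derivative of $H$. Following [2], choose gains $c_1,\dots,c_r>0$ and define
$$\Psi_0=H,\qquad\Psi_j=\dot\Psi_{j-1}+c_j\Psi_{j-1},\qquad S_Q=\bigcap_{j<r}\{\Psi_j\succeq0\}.$$
Tildes denote the same objects for an enlargement $\tilde H$.

**Theorem 3.** Let $\tau=1/(c_1\cdots c_r)$.

(a) Replace the agents in (3) by $r$th-order integrators, and let Assumption 1 hold. Let $\tilde H$ have size $d$ and loss at most $\mu$. Suppose that at each rest state in $\tilde S$, some $u\in\mathcal U$ gives $\tilde\Psi_r\succeq0$ for all $w\in\mathcal W$. Then both conclusions of Theorem 1 hold with this $\tau$.

(b) For general dynamics, suppose that $\Psi_{r-1}$ satisfies Assumption 2 with $S_Q$ in place of $S$. Let $\mathcal P$ and $c=c_r$ be as in Theorem 2. Then $\tilde H=\Phi(H)+b\tau R$ has loss at most $bM\tau$. At each point of $\tilde S_Q$, some $u\in\mathcal U$ gives $\tilde\Psi_r\succeq(\eta/2)I$ for all $w\in\mathcal W$.

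*Proof.* (a) At rest, the derivatives of $h$ of orders $1,\dots,r-1$ vanish. Thus $\tilde\Psi_r=\tau^{-1}\tilde H(h+\tau(u-w))$, which gives (5).

(b) By linearity, $\tilde\Psi_j=\Phi(\Psi_j)+b\tau c_1\cdots c_jR$. Since $f\le\lambda_1$, this implies $\tilde S_Q\subseteq S_Q$. Also $\tilde\Psi_{r-1}=\Phi(\Psi_{r-1})+(b/c_r)R$, so the computation in Theorem 2 applies at every point of $\tilde S_Q$. The loss bound follows from $\tilde H=b\tau\,\mathcal P(H/(b\tau))$. ∎

Rest states in $\tilde S$ belong to $\tilde S_Q$, so part (a) covers every affine barrier that satisfies the robust high-order inequality on $\tilde S_Q$. The two parts have different hypotheses, and we do not claim that they match on a common example for $r\ge2$.

## IV. Conclusion

Enlarging the barrier extends the adversarial guarantees of [2] to systems for which the original barrier is infeasible. At relative degree one, under Assumption 2 with fixed constants and fast sampling, the worst-case loss at polynomial size is $\Delta_t\sqrt p$ up to logarithmic factors. In the pursuit example with a fixed speed ratio, reducing the loss to $\Delta_tp^{1/2-\epsilon}$, for fixed $0<\epsilon\le1/2$, requires size $\exp(p^{\Omega(\epsilon)})$.

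The constants are large, so these are statements about high dimensions. The lower bounds apply to affine barriers without auxiliary variables, and the set (4) shows that such a restriction is necessary. It remains open whether Lemma 4(b) extends to nondiagonal $H$.
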